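# The Exact Error Exponent of Pursuit Initialization for Highly Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse phase retrieval asks for a $k$-sparse vector in $\mathbb C^n$ given the magnitudes of $m$ Gaussian measurements. If the largest entry holds a share $s$ of the energy, exponential spectral pursuit (ESP) needs order $k\log n/s$ samples and has a stated failure probability $e^{-cm}$. We determine how small this probability can be for pursuit algorithms, which select columns of the sensing matrix greedily by arbitrary scores.

Consider noiseless complex measurements of unit signals with $s\to0$, $m=o(k^2\log n)$ and $\liminf\alpha>1$, where $\alpha=ms/(k\log n)$. Suppose that $m$ and the number of columns selected per run are $n^{o(1)}$. Then the best worst-case failure probability is $\exp(-(\frac12+o(1))ms^2)$ for one run. For polynomially many runs it is $\exp(-(1+o(1))ms\,\mathcal E(\min\{\alpha,1/s\}))$, with an explicit function $\mathcal E(\alpha)=\log\alpha+O(1)$. Both values are attained in polynomial time. In particular, ESP does not attain $e^{-cm}$. The lower bounds are unconditional for pursuit algorithms. For general algorithms we give low-degree evidence.

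## 1. Introduction

In sparse phase retrieval one observes
$$y=|Ax|,\tag{1}$$
where $A\in\mathbb C^{m\times n}$ has independent $\mathcal{CN}(0,1)$ entries and the unit vector $x$ has at most $k$ nonzero entries. Most algorithms first look for an estimate within a constant distance $\delta$ of $x$ and then refine it. The first stage dominates the sample complexity.

Diagonal screening uses order $k^2\log n$ samples. Wu & Rebeschini (2021) and Cai et al. (2023) showed that one large entry reduces this cost. With $s=\max_i|x_i|^2$, the ESP method of Xu et al. (2024) uses
$$m\ge C\,\frac{k\log n}{s}.\tag{2}$$
Their Theorem 3.6 states a failure probability $e^{-c_\delta m}$. By comparison, Cai et al. (2023), the generalized ESP of Xu et al. (2025), and the optimized screening rule of Xu & Eldar (2026) give polynomially small failure probabilities.

Without a computational restriction the failure probability is zero, because $4k-2$ generic measurements determine $x$ up to phase (Wang & Xu, 2014). Known computational lower bounds concern the $k^2$ sample barrier at ordinary confidence (Brennan & Bresler, 2020; Arpino & Venkataramanan, 2023). They do not say how reliable an efficient method can be once (2) holds.

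In this paper we answer that question for pursuit algorithms, a class that contains ESP, generalized ESP and the truncated power method. We work in the regime
$$n\to\infty,\quad s\to0,\quad m\le n,\quad m=o(k^2\log n),\quad \liminf\alpha>1,\quad\text{where }\alpha:=\frac{ms}{k\log n}.\tag{R}$$
For $Y\sim\mathrm{Exp}(1)$ and $t>0$, put
$$\phi_t(Y)=\frac{Y-1}{Y+t},\qquad R(t)=t^2\,\mathbb E[\phi_t(Y)^2],\qquad V(t)=\mathbb E[Y\phi_t(Y)^2].$$
Define $\mathcal E:(1,\infty)\to(0,\infty)$ by
$$\mathcal E\big(1/R(t)\big)=V(t).\tag{3}$$

Suppose that (R) holds, and that $m$ and the number of columns selected per run are $n^{o(1)}$. We show that the best value of $-\log(\text{failure probability})$ is asymptotic to
$$\tfrac12ms^2\ \text{ for one run},\qquad ms\,\mathcal E(\min\{\alpha,1/s\})\ \text{ for polynomially many runs}.\tag{4}$$
When $\alpha\to\infty$, the second formula remains exact with $n^\theta$ in place of $n^{o(1)}$, for any $\theta<1/2$.

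This has three consequences in that setting. First, the probability stated for ESP cannot hold with a constant depending only on $\delta$. Second, a modified algorithm improves the exponent by a factor of order at least $1/s$, and no polynomial number of pursuits improves even its leading constant. Third, for pursuits, confidence $1-e^{-cm}$ brings back the sample complexity $k^2\log n$.

Section 2 describes the algorithm, Section 3 states and discusses the results, and Section 4 concludes. Complete proofs are in Appendices A and B.

## 2. Algorithm

We write $A_i$ for column $i$ of $A$ and $A_S$ for the columns indexed by $S$. The operator $H_K$ keeps the $K$ entries of largest modulus and sets the others to zero. Ties always go to the smallest index. Positive constants $c,C$ may change between lines and may depend on parameters declared fixed. Let
$$\ell=\log(1/s),\qquad L=\frac1mA^*\operatorname{diag}\Big(\tfrac12-e^{-y_j^2}\Big)A,\qquad \Delta=L-\frac{xx^*}4 .$$
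The matrix $L$ is the exponential spectrum of ESP for a unit signal, and $\mathbb E\Delta=0$.

> **Algorithm 1**
>
> **Input:** $A$, $y$, $k$, $s$ and a parameter $t>0$. Set $K=\lceil ms\ell^2/\log n\rceil$.
>
> **Step 1:** For each $i\in[n]$, compute $q=A^*\operatorname{diag}(\phi_t(y_j^2))A_i$, set $q_i=0$, and let $u_i=H_K(q)/\|H_K(q)\|$.
>
> **Step 2:** For each $i$, let $\hat x_i=H_k(Lu_i)/\|H_k(Lu_i)\|$.
>
> **Step 3:** Output the candidate $\hat x_i$ that maximizes $\hat x_i^*L\hat x_i$.

The running time is $O(mn^2)$. The steps have the following roles.

1) **Step 1** makes three changes to ESP. It tries every column, because a single diagonal search is too unreliable. It keeps $K\gg k$ entries, so that false coordinates do not crowd out true ones. It also uses the weight $\phi_t$, for which the column has signal strength $msR(t)$ and failure exponent $msV(t)$. Decreasing $t$ trades strength for reliability.

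2) **Step 2** is a truncated power step (Yuan & Zhang, 2013). It turns a weak correlation into an accurate estimate.

3) **Step 3** picks out an accurate candidate.

Weights of the form $\phi_t$ come from the design of dense spectral methods (Mondelli & Montanari, 2019; Luo et al., 2019). Here they solve a large-deviation problem.

## 3. Main results

### 3.1. Preliminaries

Fix $\delta\in(0,1)$ and let $\operatorname{dist}(u,x)=\min_\psi\|u-e^{\mathrm i\psi}x\|$.

**Definition 3.1.** The *failure probability* $P_{\rm fail}$ of an estimator $\hat x$ is the supremum of $\mathbb P(\operatorname{dist}(\hat x,x)\ge\delta)$ over unit $k$-sparse vectors $x$ with $\max_i|x_i|^2=s$.

**Definition 3.2.** A *pursuit with budget $B$* opens at most $B$ columns of $A$, one at a time. At each step it scores every unopened index $i$ and opens the highest-scoring one. The score is any measurable function of $i$, $A_i$, $y$, the indices and columns opened so far, and independent randomness.

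An *$N$-pursuit estimator* runs $N$ pursuits, specified in advance, and outputs a vector supported on the indices opened by one of them. The choice of pursuit and the entries of the output may depend arbitrarily on all the data.

ESP is a 1-pursuit estimator with budget $k+1$. A further truncated power step or hard-thresholded gradient step that keeps $k$ entries adds $k$ to the budget, since it suffices to open the $k$ best unopened columns. Algorithm 1 is an $n$-pursuit estimator with budget $K+k+1$, which is $o(m)$ under (R).

Regime (R) implies $sk\to\infty$ and $ms^2/\log n\to\infty$. The function $R$ increases continuously from 0 to 1, and $V$ decreases continuously from $\infty$ to 0. As $t\to0$, we have $R(t)\sim t$ and $V(t)=\log(1/t)+O(1)$. Hence $\mathcal E$ is continuous and increasing, and $\mathcal E(\alpha)=\log\alpha+O(1)$. For each $\alpha_0>1$ it follows that
$$\sup_{\alpha\ge\alpha_0}\big|\mathcal E(\lambda\alpha)/\mathcal E(\alpha)-1\big|\to0\qquad(\lambda\to1).\tag{5}$$

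After relabeling and a change of global phase, write $x=\sqrt s\,e_1+\sqrt{1-s}\,v$, where $v$ is a unit vector on the coordinates $2,\dots,n$. Put
$$b=A_1,\qquad g=Av,\qquad z=Ax=\sqrt s\,b+\sqrt{1-s}\,g.$$
Then
$$A_{\{2,\dots,n\}}=gv^*+G(I-vv^*),\tag{6}$$
where $G$ is a standard Gaussian matrix independent of $(b,z)$.

When discussing one row, we drop the row index and write $Y=|z|^2$. Let $P$ be the law of $(b,z)$, and let $P_0$ be the law of two independent $\mathcal{CN}(0,1)$ variables. Then $dP/dP_0=M_s(b,z)$, where
$$M_\gamma(b,z)=\frac1{1-\gamma}\exp\frac{2\sqrt\gamma\operatorname{Re}(\bar bz)-\gamma(|b|^2+|z|^2)}{1-\gamma}.\tag{7}$$

### 3.2. Step 1: Column selection

**Proposition 3.3.** *Assume (R) and fix $\epsilon,t_0>0$. Suppose $s\ell^5\le t\le t_0$ and $\alpha R(t)\ge1+\epsilon$. Then $|x^*u_1|\ge c\sqrt t/\ell$, except with probability at most $\exp(-(1-o(1))msV(t))$.*

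The exponent comes from a scalar Chernoff bound. Because $K$ is large, every other source of failure is much less likely.

### 3.3. Steps 2 and 3: Signal estimation

**Proposition 3.4.** *Assume (R). Outside an event of probability at most $e^{-ms\ell^2}$, the inequality $|x^*u_1|\ge c\sqrt s\,\ell^{3/2}$ implies $\operatorname{dist}(\hat x,x)=o(1)$. This remains true if $i$ ranges over any data-dependent set containing 1.*

### 3.4. A rare event that hides the support

For the lower bound we change the law of $(b,z)$ so that column 1 says less about $g$. For $0\le t\le t_0$ define
$$\mu=\frac{1+t}{Y+t},\qquad X=2\sqrt s\,\mu\operatorname{Re}(\bar bz),\qquad a=2\sqrt s\,\mu|b||z|,$$
$$\frac{dQ}{dP_0}=\frac{(1+X)\mathbf 1\{a\le1\}}{P_0(a\le1)}.\tag{8}$$
Let $\mathbb Q_x$ be the law of the data when the pairs $(b_j,z_j)$ are drawn independently from $Q$ and $A$ is completed by (6). The equation $y=|Ax|$ still holds exactly. Set $D_t=sV(t)$ for $t>0$, and set $D_0=s\ell$ and $R(0)=0$.

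**Proposition 3.5.** *Assume (R) and fix $t_0$. Uniformly in $t\in[0,t_0]$, in $v$ and in the event $F$,*
$$\mathbb Q_x(F)\le e^{(1+o(1))mD_t}\,\mathbb P(F)+o(1),\tag{9}$$
$$\mathbb E_Q\big|\mathbb E_Q[g\mid b,Y]\big|^2\le(1+o(1))\,sR(t).\tag{10}$$

The same pair $(R,V)$ appears in Propositions 3.3 and 3.5. This is why the two bounds will meet.

Now take $v=\mathbf 1_T/\sqrt{k-1}$, where $T$ is a $(k-1)$-subset of $\{2,\dots,n\}$, and write $\mathbb Q_T$ for $\mathbb Q_x$. These signals are admissible because $sk\to\infty$. Let $\mathbb Q_0$ give $(y,A_1)$ the same law as $\mathbb Q_T$ does, and make all other columns independent standard Gaussians. For $J\subsetneq T$, let $\mathcal L_J$ be the likelihood ratio of $(y,A_1,A_J)$ under $\mathbb Q_T$ against $\mathbb Q_0$. For fixed $\theta\in(0,1/2)$ put
$$\kappa=\big(\sqrt{1-\theta}-\sqrt\theta\big)^2 .$$

**Proposition 3.6.** *Assume (R) and $m\le n^\theta$. Fix $\beta\in(0,\kappa)$. Suppose $\alpha R(t)\le\beta$ and $1\le r=o(k^2\log n/m)$. There is a constant $\beta'<1-2\theta$ such that the event*
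$$\Omega_T=\big\{\mathcal L_J\le n^{\beta'|J|}\text{ for all }J\subset T\text{ with }1\le|J|\le r\big\}$$
*has $\mathbb Q_T$-probability $1-o(1)$. Moreover, for uniform $T$ and every pursuit with budget $n^\theta$,*
$$\mathbb E_T\,\mathbb Q_T\big(\Omega_T\text{ holds and the pursuit opens at least }r\text{ indices of }T\big)\le n^{-cr}.\tag{11}$$

### 3.5. The error exponents

Propositions 3.3–3.6 combine to give the main theorem.

**Theorem 3.7.** *Assume (R).*

*(a) With a suitable $t=t(n,m,k,s)$, Algorithm 1 satisfies*
$$P_{\rm fail}\le\exp\big(-(1-o(1))\,ms\,\mathcal E(\min\{\alpha,1/s\})\big).$$

*(b) Let $m\le n^\theta$ with $\theta\in(0,1/2)$ fixed, and let $\log N=o(k^2\log^2n/m)$. Every $N$-pursuit estimator with budget $n^\theta$ satisfies*
$$P_{\rm fail}\ge\exp\big(-(1+o(1))\,ms\,\mathcal E(\min\{\alpha/\kappa,1/s\})\big).$$

*The exponents in (a) and (b) agree to leading order if $\alpha\to\infty$. If $m$ and the budget are $n^{o(1)}$, then (b) holds with $\kappa=1$, and they agree throughout (R).*

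Every polynomial $N$ is allowed in (b). For a single pursuit the exponent is much smaller.

**Theorem 3.8.** *Assume (R) and $m\le n^\theta$ with $\theta\in(0,1/2)$ fixed. Every 1-pursuit estimator with budget $n^\theta$, including ESP, satisfies*
$$P_{\rm fail}\ge\exp\big(-(\tfrac12+o(1))ms^2\big).$$
*If also $km\le n^\theta$, a polynomial-time 1-pursuit estimator with budget $n^\theta$ attains this exponent.*

### 3.6. Discussion

**The guarantee for ESP.** Take $k=\lfloor n^{1/4}\rfloor$, $s=k^{-1/2}$ and $m=\lceil Ck\log n/s\rceil$, with any constant $C>1$. By Theorem 3.8, ESP fails on some signal with probability at least $\exp(-(\frac12+o(1))m/k)$. So the constant $c_\delta$ in Theorem 3.6 of Xu et al. (2024) must depend on $s$. This does not contradict the sample complexity (2) at polynomially small failure probability.

**General algorithms.** Theorem 3.7(b) does not cover every polynomial-time method. For example, semidefinite programs are not pursuits. The next result gives evidence for the same barrier, with the same constant, in terms of low coordinate degree (Hopkins, 2018; Kunisky, 2024).

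**Proposition 3.9.** *Assume (R) and $m\le n^\theta$ with $\theta\in(0,1/2)$ fixed. Fix $\epsilon>0$ and let $1\le r=o(k^2\log n/m)$. There are laws $\mathbb Q_0,\mathbb Q_1$ of $(A,y)$ with the following properties.*

*(a) If $f=\sum_{|S|\le r}f_S(y,A_1,A_S)$ with each $f_S\in L^2(\mathbb Q_0)$, then*
$$|\mathbb E_{\mathbb Q_1}f-\mathbb E_{\mathbb Q_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_0}f}.$$

*(b) Any estimator with $P_{\rm fail}\le\exp(-(1+\epsilon)ms\,\mathcal E(\min\{\alpha/\kappa,1/s\}))$ yields, with polynomial extra work, a test between $\mathbb Q_0$ and $\mathbb Q_1$ whose errors tend to zero.*

**The quadratic regime.** The hypothesis $m=o(k^2\log n)$ cannot be replaced by $m=O(k^2\log n)$.

**Proposition 3.10.** *If $m\ge C_\delta k^2\log n$, a polynomial-time $n$-pursuit estimator with budget $m$ fails with probability at most $e^{-c_\delta m}$ on each unit $k$-sparse signal.*

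**Related ideas.** Paying relative entropy to reach a hard distribution is the sphere-packing argument of channel coding (Csiszár & Körner, 2011). Suppressing a low moment to create hardness follows Diakonikolas et al. (2017). Conditioning in a low-degree calculation follows Bandeira et al. (2022). Computational costs of high confidence were studied for heavy-tailed estimation by Cherapanamjeri et al. (2020) and for private estimation by Georgiev & Hopkins (2022). The algorithm behind Proposition 3.10 splits a thresholded matrix into components, as Del Pia et al. (2025) do for sparse PCA.

## 4. Conclusion

We have found the exact error exponents of one pursuit and of polynomially many pursuits in the highly sparse part of regime (R). Our algorithms use $s$ and the normalization $\|x\|=1$, and the lower bounds hold with this knowledge. For polynomial $m$ and bounded $\alpha$, the bounds of Theorem 3.7 differ by the factor $\kappa$ inside $\mathcal E$. We have not closed this gap, and we have not treated real measurements.

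## A. Proofs of Propositions and Theorems

Let $\tau(\Delta,d)$ be the largest operator norm of a principal submatrix of $\Delta$ of size at most $d$. We write $\langle\cdot\rangle$ for the uniform average over the phase of $z$, with $b$ and $|z|$ held fixed.

### A.1. Proof of Proposition 3.3

Abbreviate $\phi=\phi_t(Y)$, $R=R(t)$ and $V=V(t)$. In the stated range of $t$, we have $R\asymp t$ and $c\le V\le C\ell$. Also,
$$|\phi|\le C/t,\qquad |\phi|Y\le1+Y,\qquad \mathbb E[\phi\,(Y-1)]=V+R/t,\qquad \mathbb E[\phi^2(1+Y)^2e^{Y/2}]\le C/t.\tag{12}$$
Let $w_j=\phi_t(y_j^2)b_j$ and $\rho=g^*w/\|w\|$. Fix $\epsilon'>0$ with $(1-\epsilon')(1+\epsilon)>1+\epsilon'$.

*The numerator of $\rho$.* In one row, write $b=\sqrt s\,z+\sqrt{1-s}\,h$ and $g=\sqrt{1-s}\,z-\sqrt s\,h$, where $h\sim\mathcal{CN}(0,1)$ is independent of $z$. Then
$$\operatorname{Re}(\bar gb)=\sqrt{s(1-s)}\,(Y-|h|^2)+(1-2s)\operatorname{Re}(\bar zh).$$
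For $\lambda<1$ we have $\mathbb Ee^{\lambda|h|^2+2\operatorname{Re}(\bar\zeta h)}=(1-\lambda)^{-1}e^{|\zeta|^2/(1-\lambda)}$. Therefore
$$\mathbb E\Big[\exp\Big(-2\sqrt{\tfrac s{1-s}}\;\phi\operatorname{Re}(\bar gb)\Big)\,\Big|\,z\Big]=e^U,$$
$$U=-2s\phi Y-\log(1-2s\phi)+\frac{s(1-2s)^2\phi^2Y}{(1-s)(1-2s\phi)}.$$
Since $s|\phi|\to0$ uniformly, (12) gives
$$U=-2s\phi\,(Y-1)+s\phi^2Y+O\big(s^2\phi^2(1+Y)\big),\qquad |U|\le Cs|\phi|(1+Y).$$
Using $e^U\le1+U+U^2e^{|U|}$ and (12) again,
$$\mathbb Ee^U\le1-sV-2sR/t+Cs^2/t.$$
Markov's inequality now yields
$$\mathbb P\Big(\operatorname{Re}(g^*w)\le m\sqrt{s(1-s)}\,R/t\Big)\le e^{-msV+Cms^2/t}=e^{-(1-o(1))msV}.\tag{13}$$

*The denominator of $\rho$.* The variable $\phi^2|b|^2$ has mean $sV+(1-s)R/t^2=(1+o(1))R/t^2$. It is at most $\phi^2(Y+|h|^2)\le\phi^2(1+|h|^2)+Y$, so its $p$-th moment is at most $C^pp!\,t^{1-2p}$. By Bernstein's inequality, $\|w\|^2\le(1+\epsilon'/2)mR/t^2$ except with probability $e^{-cmt}$. Together with (13), this gives
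$$|\rho|^2\ge(1-\epsilon')msR\ge(1-\epsilon')(1+\epsilon)k\log n.\tag{14}$$

*Thresholding.* Rescale $q$ by $1/\|w\|$ and drop its zero first coordinate. By (6),
$$q=\rho v+(I-vv^*)\xi,\qquad \xi\sim\mathcal{CN}(0,I).$$
In particular, $v^*q=\rho$, and $q_i=\xi_i$ off the support of $v$. The probability that more than $K-k$ of these entries have $|\xi_i|^2>(1+\epsilon')\log n$ is at most $n^{-\epsilon'(K-k)}$. Otherwise
$$\|q-H_K(q)\|_\infty^2\le(1+\epsilon')\log n.$$
Since $\|v\|_1\le\sqrt k$, (14) then gives $|v^*H_K(q)|\ge c|\rho|$.

For each set $S$ of size $K$, we have $\mathbb E\exp(\|((I-vv^*)\xi)_S\|^2/2)\le2^K$. A union bound shows that $\|H_K(q)\|\le|\rho|+\sqrt{8K\log n}$ except with probability $n^{-K}$. Hence
$$|x^*u_1|\ge\frac{c|\rho|}{|\rho|+\sqrt{8K\log n}}\ge\frac{c\sqrt t}\ell .$$
The exceptional events other than (13) have total probability at most $e^{-cms\ell^2}$. This is negligible because $V=O(\ell)$. □

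### A.2. Proof of Proposition 3.4

By Lemma B.1, $\tau(\Delta,K+2k)\le\eta:=C\sqrt s\,\ell$ except with probability $e^{-ms\ell^2}$. Write $Lu_1=x'+\Delta u_1$, where $x'=(x^*u_1)x/4$.

Let $S$ be the union of the supports of $x$ and $H_k(Lu_1)$. The vector $H_k(Lu_1)$ is a best $k$-term approximation of $(Lu_1)_S$, so
$$\|H_k(Lu_1)-x'\|\le2\|(\Delta u_1)_S\|\le2\eta=o(\|x'\|).$$
Thus $|x^*\hat x_1|\to1$. Every candidate satisfies $\big|\hat x_i^*L\hat x_i-|x^*\hat x_i|^2/4\big|\le\eta$. The selected candidate therefore has $|x^*\hat x|^2\ge|x^*\hat x_1|^2-8\eta\to1$. □

### A.3. Proof of Proposition 3.5

Since $|X|\le a$ and $\langle X\rangle=0$, formula (8) defines a probability law. Under $Q$, the pair $(b,Y)$ has its $P_0$-law conditioned on $a\le1$.

Let $\varepsilon=\mathbb E_{P_0}\min\{a^4,1\}$, which bounds $P_0(a>1)$. We have $a^2\le Cs|b|^2/(Y+t)$ and $P_0(|b|^2/Y>u)=1/(1+u)$. These give $\varepsilon\le Cs$, and also $\varepsilon\le Cs^2/t$ when $t>0$. Considering $t\ge\sqrt s$ and $t<\sqrt s$ separately shows that $\varepsilon=o(D_t)$.

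Averaging over the phase gives $\mathbb E_Q[z\mid b,Y]=\sqrt s\,\mu Yb$. Since $\mu Y-1=t\phi_t(Y)$,
$$\mathbb E_Q[g\mid b,Y]=\sqrt{\tfrac s{1-s}}\;t\,\phi_t(Y)\,b,$$
which is zero when $t=0$. This proves (10).

For (9) we estimate the relative entropy. The power series of $(1+X)\log(1+X)$ gives
$$\langle(1+X)\log(1+X)\rangle\le a^2/4+a^4\qquad(a\le1).$$
By (7),
$$-\langle(1+X)\log M_s\rangle=\log(1-s)+\frac s{1-s}\big(|b|^2+Y-2\mu Y|b|^2\big).$$
Here $0\le\mu Y\le1+t_0$. Conditioning on $a\le1$ therefore changes the expectation of this expression by $o(s)$. It follows that
$$\mathrm{KL}(Q\|P)\le(1+o(1))\,\mathbb E_{P_0}\min\{a^2/4,1\}+s\big(1-2\mathbb E[\mu Y]\big)+o(s)+O(\varepsilon).$$
For $t>0$, use $\mathbb E_{P_0}a^2/4=s\,\mathbb E[\mu^2Y]$ and
$$\mathbb E[\mu^2Y]-2\mathbb E[\mu Y]+1=\mathbb E[Y(1-\mu)^2]=V(t).$$
For $t=0$, use $\mathbb E_{P_0}\min\{s|b|^2/Y,1\}=s\log(1+1/s)$. In both cases $\mathrm{KL}(Q\|P)\le(1+o(1))D_t$.

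Finally, $(1+X)\log^2(1+X)\le CX^2$ for $|X|\le1$, and $\mathbb E_Q\log^2M_s=O(s)$. Hence $\log(dQ/dP)$ has second moment $O(D_t)$ under $Q$. The likelihood ratio of the full data is the product of the $m$ row ratios. Since $mD_t\to\infty$, Chebyshev's inequality bounds it by $e^{(1+o(1))mD_t}$ with $\mathbb Q_x$-probability $1-o(1)$. This proves (9). □

### A.4. Proof of Proposition 3.6

*The event $\Omega_T$.* Let $|J|=d\le r$ and $\gamma=d/(k-1)$. By (R), $\gamma=o(1)$. In each row, (6) shows that given $(b_j,z_j)$,
$$d^{-1/2}\sum_{i\in J}A_{ji}\sim\mathcal{CN}(\sqrt\gamma\,g_j,\,1-\gamma).$$
The orthogonal combinations of the entries in $J$ are independent standard Gaussians, as are the columns outside $T\cup\{1\}$. Thus $\mathcal L_J$ is a product of $m$ factors of the form in Lemma B.2, with $\Lambda=(b,Y)$. These factors are independent under $\mathbb Q_0$.

The lemma applies because $|g|^2\le2(Y+|b|^2)$ for $s\le1/3$, and $P_0(a\le1)\to1$. By (10) and $mr/k^2=o(\log n)$, for every fixed $p>1$,
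$$\mathbb E_{\mathbb Q_0}\mathcal L_J^p\le n^{d\,(p(p-1)\beta+o(1))},$$
uniformly in $d\le r$.

The inequality $\beta<\kappa$ is equivalent to $\beta+2\sqrt{\beta\theta}<1-2\theta$. Choose $\beta'$ strictly between these two numbers, and take $p=1+\sqrt{\theta/\beta}$. Then
$$\theta+p(p-1)\beta-(p-1)\beta'=(p-1)\big(\beta+2\sqrt{\beta\theta}-\beta'\big)<0.$$
We have $\mathbb Q_T(\mathcal L_J>u)\le u^{1-p}\,\mathbb E_{\mathbb Q_0}\mathcal L_J^p$, and there are at most $n^{\theta d}$ sets $J$ of size $d$. Hence $\mathbb Q_T(\Omega_T^c)\le\sum_{d\ge1}n^{-cd}=o(1)$.

*The pursuit.* Condition on its internal randomness. Let $\Pi^U$ be the set it opens when the indices in $U$ are barred from selection. Suppose the original run opens at least $r$ indices of $T$, and let $J$ be the first $r$ of them. Barring $T\setminus J$ does not affect the run until all of $J$ is open. Thus $J\subset\Pi^{T\setminus J}$.

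This last event does not involve the columns in $T\setminus J$, and the remaining data have likelihood ratio $\mathcal L_J$. The left side of (11) is therefore at most
$$n^{\beta'r}\;\mathbb E_T\sum_{J\subset T,\ |J|=r}\mathbb Q_0\big(J\subset\Pi^{T\setminus J}\big).$$
Choose $J$ uniformly inside $T$. Given $T\setminus J$, it is a uniform $r$-subset of $n-k+r$ indices, and under $\mathbb Q_0$ it is independent of the data. It lies in a given set of size at most $n^\theta$ with probability at most $(n^\theta/(n-k))^r$. The display is thus at most
$$\Big(\frac{k\,n^{\beta'+\theta}}{n-k}\Big)^r\le n^{-cr}.\qquad\square$$

### A.5. Proof of Theorem 3.7

(a) Fix $\epsilon>0$ with $1+\epsilon<\liminf\alpha$, and take
$$t=\max\big\{R^{-1}((1+\epsilon)/\alpha),\ s\ell^5\big\}.$$
This sequence is bounded. Propositions 3.3 and 3.4 give $P_{\rm fail}\le e^{-(1-o(1))msV(t)}$, where
$$V(t)=\min\big\{\mathcal E(\alpha/(1+\epsilon)),\ (1+o(1))\mathcal E(1/s)\big\}.$$
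Let $\epsilon\to0$ sufficiently slowly and use (5).

(b) Fix $\beta\in(0,\kappa)$. Take $t=R^{-1}(\beta/\alpha)$ if $\alpha/\beta\le1/s$, and $t=0$ otherwise. Then $t$ is bounded, $\alpha R(t)\le\beta$, and
$$D_t=(1+o(1))\,s\,\mathcal E(\min\{\alpha/\beta,1/s\}).\tag{15}$$
Choose an integer $r\ge1$ with $r=o(k^2\log n/m)$ and $\log N=o(r\log n)$. By Proposition 3.6 and a union bound, there is a set $T$ for which, with $\mathbb Q_T$-probability $1-o(1)$, each of the $N$ pursuits opens fewer than $r$ indices of $T$.

On this event, the support of $\hat x$ carries at most $s+r/(k-1)=o(1)$ of the energy of $x$, so the estimator fails. By (9), $P_{\rm fail}\ge e^{-(1+o(1))mD_t}$. Let $\beta\uparrow\kappa$ and use (5).

The last assertions follow from $\mathcal E(\alpha)\sim\log\alpha$ and from $\kappa\to1$ as $\theta\to0$. □

### A.6. Proof of Theorem 3.8

*Lower bound.* Define $Q'$ by $dQ'/dP=1/\langle M_s\rangle$. Under $Q'$, the pair $(b,Y)$ has exactly its $P_0$-law. With $u=s|b|^2Y/(1-s)^2$,
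$$\langle M_s\rangle=\frac1{1-s}\,e^{-s(|b|^2+Y)/(1-s)}\sum_{d\ge0}\frac{u^d}{d!^2}.\tag{16}$$
The sum is at least $(1+u/2)^2$, so its logarithm is at least $u-u^2/4$. Hence
$$\mathrm{KL}(Q'\|P)\le\log(1-s)+\frac{2s}{1-s}-\frac s{(1-s)^2}+\frac{s^2}{(1-s)^4}=\frac{s^2}2+O(s^3).$$

Generate the data from $Q'$ with $v=\mathbf 1_T/\sqrt{k-1}$, and permute all $n$ coordinates uniformly. Compare this with the null law in which all columns are independent standard Gaussians, independent of $y$. For a support index $i$, let $\mathcal L_i$ be the likelihood ratio of $(y,A_i)$.

At the largest entry, $\mathcal L_i=1$. For the other entries, note that $\mathbb E_{Q'}[g\mid Y]=0$, because $Q'$ is invariant under a common rotation of $b$ and $z$. Lemma B.2 with $\Lambda=Y$ bounds the null expectation of $\mathcal L_i^p$ by $e^{Cm/k^2}=n^{o(1)}$, for each fixed $p$. Taking $p$ large shows that, with probability $1-o(1)$, every support index has $\mathcal L_i\le n^{1/2-\theta}$.

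Now apply the barring argument of Section A.4 to the whole support, with $r=1$. The probability of opening any support index is at most
$$o(1)+k\,n^{1/2-\theta}\,\frac{n^\theta}{n-k}=o(1).$$
So for some signal, the failure event $F$ has probability $1-o(1)$ under the changed law $\mathbb Q'$. The data-processing inequality gives
$$\mathbb Q'(F)\log\frac1{\mathbb P(F)}\le m\,\mathrm{KL}(Q'\|P)+\log2,$$
which proves the lower bound.

*Upper bound.* Fix $\epsilon\in(0,1/2)$. By truncating, centering and rescaling $Y-1$, choose a bounded function $\chi$ with
$$\mathbb E\chi(Y)=0,\qquad \mathbb E\chi(Y)^2=1,\qquad \big(\mathbb E[\chi(Y)(Y-1)]\big)^2\ge1-\epsilon.$$
Give column $i$ the score $\sum_j\chi(y_j^2)\chi(|A_{ji}|^2)$.

Expanding (16) gives $\langle M_s\rangle=1+s(|b|^2-1)(Y-1)+o(s)$ in $L^1(P_0)$. Each summand for column 1 thus has mean at least $(1-\epsilon-o(1))s$ and variance $1+o(1)$. By Bernstein's inequality, the score of column 1 exceeds $\epsilon ms$ except with probability
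$$\exp\big(-((1-2\epsilon)^2-o(1))\,ms^2/2\big).$$

Given $y$, the off-support scores are independent. By Hoeffding's inequality, each exceeds $\epsilon ms$ with probability at most $e^{-cms^2}$. The probability that $k$ of them do so is at most $(ne^{-cms^2})^k\le e^{-ms^2}$.

Outside these events, column 1 has one of the $2k$ highest scores. Run Algorithm 1 on those $2k$ indices only, with $t$ as in Section A.5(a). This is one pursuit with budget $2k(K+k+1)\le km$. Propositions 3.3 and 3.4 add at most $e^{-cms}$ to its failure probability. Let $\epsilon\to0$ slowly. □

### A.7. Proof of Proposition 3.9

Choose $t$ as in (15), with $\beta$ so close to $\kappa$ that eventually $D_t\le(1+\epsilon/2)\,s\,\mathcal E(\min\{\alpha/\kappa,1/s\})$. Let $\mathbb Q_0$ be as in Section 3.4 and let $\mathbb Q_1=\mathbb E_T\,\mathbb Q_T(\cdot\mid\Omega_T)$. The number $\omega=\mathbb Q_T(\Omega_T)=1-o(1)$ does not depend on $T$.

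(a) Norms are in $L^2(\mathbb Q_0)$, and $S$ ranges over subsets of $\{2,\dots,n\}$. Assume $\mathbb E_{\mathbb Q_0}f=0$. Apply the Efron–Stein decomposition to each summand, given $(y,A_1)$. We may then assume that $f_S$ has mean zero in each column of $S$, so that $\|f\|^2=\sum_S\|f_S\|^2$. This rewriting also holds almost surely under $\mathbb Q_1$, because its marginals on $(y,A_1,A_S)$ are absolutely continuous for $|S|\le r$.

If $S\not\subset T$, one column of $S$ remains an independent Gaussian under $\mathbb Q_T(\cdot\mid\Omega_T)$, so $f_S$ has mean zero. If $\emptyset\ne S\subset T$, its mean has modulus at most
$$\omega^{-1}\,\mathbb E_{\mathbb Q_0}\big[|f_S|\,\mathcal L_S\mathbf 1\{\mathcal L_S\le n^{\beta'|S|}\}\big]\le\omega^{-1}n^{\beta'|S|/2}\|f_S\|.$$
The term $f_\emptyset$ has mean zero before conditioning, so it contributes at most $\omega^{-1}\sqrt{1-\omega}\,\|f_\emptyset\|$. Since $\mathbb P(S\subset T)\le(k/n)^{|S|}$, the Cauchy–Schwarz inequality gives
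$$|\mathbb E_{\mathbb Q_1}f|\le\frac{\|f\|}{\omega}\Big(1-\omega+\sum_{d\ge1}\big(k^2n^{\beta'-1}\big)^d\Big)^{1/2}=o(\|f\|).$$

(b) Put $c_0=\sqrt{1-\delta^2}$ and $d=\lceil4k/c_0^2\rceil$. Let $u$ be $H_d(\hat x)$ normalized, with $u=0$ if $\hat x=0$. The test chooses $\mathbb Q_1$ when $u^*Lu\ge c_0^2/32$.

By (9), the estimator succeeds with $\mathbb Q_T$-probability $1-o(1)$. Success implies $|x^*\hat x|\ge c_0\|\hat x\|$, and hence $|x^*u|\ge c_0-\sqrt{k/d}\ge c_0/2$. Since $D_t=o(1)$, Lemma B.1 and (9) also give $\tau(\Delta,d)\le c_0^2/100$ with probability $1-o(1)$. So the test chooses $\mathbb Q_1$ with $\mathbb Q_1$-probability $1-o(1)$.

The law $\mathbb Q_0$ is obtained from $\mathbb Q_x$, for $x=\sqrt s\,e_1+\sqrt{1-s}\,e_{n+1}$ in dimension $n+1$, by discarding the last column. The same concentration bound gives $u^*Lu\le s/4+c_0^2/100$ with $\mathbb Q_0$-probability $1-o(1)$. □

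### A.8. Proof of Proposition 3.10

Let $\vartheta=\sqrt{2\log n/m}$ and $d=\lceil c_1m/\log n\rceil$. Join distinct indices $i,i'$ when $|L_{ii'}|>\vartheta$. Among the connected components of size at most $k+d$, choose the one whose principal submatrix of $L$ has the largest top eigenvalue, and output a corresponding unit eigenvector.

The pursuit that starts at $i$ and scores $i'$ by its largest $|L_{i''i'}|$ over opened $i''$ opens the component of $i$ first. So this is an $n$-pursuit estimator with budget $k+d\le m$.

Suppose at least $d$ off-support indices are connected to the support. Then $d$ of them can be ordered so that each has a parent, meaning a neighbor in the support or earlier in the order. There are at most $n^{2d}$ such ordered choices with parents.

Reveal the support columns, and then these $d$ columns in order. Given the past, $L_{ii'}$ for a parent $i$ and a new index $i'$ is a centered complex Gaussian. Its variance is at most $1/(2m)$ if $\|A_i\|^2\le2m$, and the edge is then present with probability at most $n^{-4}$. Hence every component meeting the support has size at most $k+d$, except with probability $n^{-2d}+ne^{-cm}$.

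Fix $\eta>0$. For small $c_1$ and large $C_\delta$, Lemma B.1 gives $\tau(\Delta,k+d)\le\eta$ except with probability $e^{-cm}$. Summing over components $S$,
$$\tfrac14-\eta\le x^*Lx\le\sum_Sx_S^*Lx_S+\vartheta k\le\tfrac14\max_S\|x_S\|^2+\eta+\vartheta k.$$
Some eligible component thus has top eigenvalue at least $\frac14-3\eta-\vartheta k$. The output satisfies $|x^*\hat x|^2\ge1-16\eta-4\vartheta k$. Since $\vartheta k\le\sqrt{2/C_\delta}$, taking $\eta$ small and $C_\delta$ large completes the proof. □

## B. Auxiliary lemmas

The first lemma is standard; compare Lemma B.7 of Xu et al. (2024).

**Lemma B.1.** *For $n\ge2$, $d\ge1$ and $0<\eta\le1$,*
$$\mathbb P\big(\tau(\Delta,d)>\eta\big)\le2\exp(Cd\log n-c\eta^2m).$$

*Proof.* We have $\mathbb E[\frac12-e^{-Y}]=0$ and $\mathbb E[Y(\frac12-e^{-Y})]=\frac14$, so $\mathbb E\Delta=0$. For a fixed unit vector $u$, the number $u^*\Delta u$ is an average of independent centered variables with bounded sub-exponential norm. Bernstein's inequality gives $\mathbb P(|u^*\Delta u|>\eta/2)\le2e^{-c\eta^2m}$. On each of at most $n^d$ supports, take a $1/4$-net of the unit sphere of size at most $9^{2d}$. The operator norm is at most twice the maximum over the net, and a union bound finishes the proof. □

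**Lemma B.2.** *Fix $p>1$ and $\epsilon>0$. Let $(\Lambda,g)$ be random with $\mathbb Ee^{|g|^2/8}\le2$, and let $W\sim\mathcal{CN}(0,1)$ be independent of this pair. Put $\nu=\mathbb E[g\mid\Lambda]$ and $\mathcal L=\mathbb E[M_\gamma(g,W)\mid\Lambda,W]$. For $\gamma\le\gamma_0(p,\epsilon)$,*
$$\mathbb E\mathcal L^p\le1+(1+\epsilon)\,p(p-1)\,\gamma\,\mathbb E|\nu|^2+C_{p,\epsilon}\,\gamma^2.$$

*Proof.* Let $H=1+|g|^2+|W|^2$. Taylor's theorem in the variable $\sqrt\gamma$, applied to (7), gives
$$\big|M_\gamma(g,W)-1-2\sqrt\gamma\operatorname{Re}(\bar gW)\big|\le C\gamma H^2e^{C\sqrt\gamma H}.$$
Put $p'=\max\{4,p\}$ and $Z=\mathcal L-1$. For small $\gamma$, Jensen's inequality shows that
$$Z=2\sqrt\gamma\operatorname{Re}(\bar\nu W)+O(\gamma)\qquad\text{in }L^{p'}.$$
Hence, for any fixed $\epsilon'>0$,
$$\mathbb EZ=0,\qquad \mathbb EZ^2\le2(1+\epsilon')\gamma\,\mathbb E|\nu|^2+C\gamma^2,\qquad \mathbb E|Z|^{p'}\le C\gamma^2.$$
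For all $Z\ge-1$,
$$(1+Z)^p\le1+pZ+(1+\epsilon')\frac{p(p-1)}2Z^2+C|Z|^{p'}.$$
Near zero this follows from Taylor's theorem, and away from zero the last term dominates. Take expectations and choose $\epsilon'$ with $(1+\epsilon')^2\le1+\epsilon$. □
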